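# Limits to improving the weights of adaptively weighted Fisher's method

Claude

*Autonomous unpublished manuscript*

**Summary.** Adaptively weighted (AW) Fisher's method returns a combined p-value together with binary weights that mark the contributing studies. The weights are consistent, but their error probability decays only like $1/n$. We determine how far this can be improved for a fixed number $K$ of independent two-sided $z$-tests. We consider continuous monotone methods that share two properties with AW-Fisher: the test is admissible throughout a class of exponential family models, and studies of weight zero can be discarded without changing the combined p-value. Suppose that $s$ studies carry a signal, with total exact slope $C$. If such a method has weight error $O(n^{-a})$ at every alternative, with $a>1$, then its p-value exceeds that of AW-Fisher by a factor of order at least $n^{(a-1)(s-1)}$. This order is sharp. If instead its weights are consistent and its p-value is asymptotically no larger than that of AW-Fisher at every alternative, then its weight error is at least $\{2s(K-s)/C+o(1)\}/n$. AW-Fisher attains this constant. We also derive the exact null distribution of the AW-Fisher statistic for any number of independent uniform p-values.

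**Key words:** adaptive weights; admissibility; Bahadur efficiency; combining p-values; lower bound; meta-analysis.

## 1. Introduction

Studies of the same question often differ too much for their effect sizes to be pooled, and their p-values are combined instead. Fisher's method is the standard choice. It has the largest exact slope among monotone combinations (Littell and Folks, 1973), but it does not say which studies are responsible for a significant result.

The AW-Fisher method of Li and Tseng (2011) supplies this information. It applies Fisher's method to every subset of studies and gives weight 1 to the members of the most significant subset. Li and Tseng proved that the test is admissible for normal data. Fang et al. (2019) proved that the weights are consistent and that the test is asymptotically Bahadur optimal (ABO). They gave the rate $O(1/n)$ for including a null study, and the rate $O(ne^{-n\lambda_kc_k/2})$ for omitting a study with exact slope $c_k$ and relative sample size $\lambda_k$.

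The first rate is slow enough to matter. In the mouse metabolism data of Huo et al. (2020), one probe has p-values $(0.000391,\,0.0962,\,0.00211)$ and receives weights $(1,1,1)$. A null study in the second position would therefore be reported as contributing about one time in ten.

We ask whether the weights can be made more accurate while the other properties of AW-Fisher are kept. Our competitors are continuous monotone methods that are *universally admissible* and have *faithful* weights, as defined in Section 2. For a fixed number of two-sided $z$-tests, we find the price of each faster polynomial rate (Theorem 2). We also show that a competitor with consistent weights, which matches the p-value of AW-Fisher at every alternative, cannot improve even the constant in the $1/n$ rate at any alternative (Theorem 3). Examples show that both restrictions on competitors are needed. In the same model, no weight estimate can have both of the rates quoted above (Theorem 1).

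The closest later work is Fang, Chang and Tseng (2022), who treat the consistency and ABO of AW-Fisher and show that truncated Fisher methods are also ABO. Exact slopes therefore do not separate these methods, and we compare the p-values themselves. Cohen, Marden and Singh (1982) made second-order comparisons of combined tests, without weights. Our trade-off is similar in spirit to the conflict between selection and estimation in Yang (2005). We know of no earlier lower bound for adaptive weights.

The lower bounds rest on convexity, and the same geometry gives the exact null distribution of AW-Fisher for every $K$ (Theorem 4). Previously, Huo et al. (2020) obtained closed forms for $K=2,3$ and tabulated $K\le100$ by importance sampling.

Section 2 defines the methods and Section 3 finds the error rates of the AW-Fisher weights. Section 4 proves the lower bounds. Section 5 derives the null distribution and checks it numerically, and Section 6 concludes.

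## 2. Adaptively weighted Fisher's method and its competitors

Consider $K\ge2$ independent studies and put $x_k=-\log p_k$. Under the global null $P_0$, the variables $X_1,\dots,X_K$ are independent standard exponentials. Write $\|x\|=\sum_kx_k$ and let $e_k$ be the $k$th unit vector. For a set $V$ of studies, $x^V$ is $x$ with the coordinates outside $V$ set to zero, which replaces their p-values by 1.

Let $Q_j(t)=e^{-t}\sum_{i<j}t^i/i!$. The AW-Fisher statistic and its p-value are
$$
L(x)=\min_{V\ne\emptyset}Q_{|V|}(\|x^V\|),\qquad H_{AW}(x)=P_0\{L(X)\le L(x)\}.
$$
A minimizing set $\hat W_{AW}$ is the set of studies with weight 1. Each term of the minimum is uniform under $P_0$. Hence, as in Fang et al. (2019),
$$
L\le H_{AW}\le(2^K-1)L. \tag{1}
$$

A **procedure** is a pair $(H,\hat W)$ with the following properties.

- The combined p-value $H:[0,\infty)^K\to(0,1]$ is continuous and nonincreasing in each coordinate, and $P_0(H\le\alpha)\le\alpha$ for all $\alpha$.
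- The selected set $\hat W(x)$ is measurable and **faithful**, meaning that $H(x^{\hat W(x)})=H(x)$.

Faithfulness is the usual reading of the weights: a study with weight 0 does not contribute to the significance. AW-Fisher is a procedure, because $L(x^{\hat W_{AW}})=L(x)$. We write $\Lambda=-\log H$ and call $A_t=\{x:\Lambda(x)\le t\}$ an acceptance region.

A combination method is applied without knowing the models behind its inputs, so we ask for admissibility in a class of models. In a *regular model*, $p_k=\bar F(Y_k)$, where the $Y_k$ are independent with densities proportional to $e^{\theta_ky}f(y)$ and $\theta_k\ge0$. Here $f$ is a density with a log-concave survival function $\bar F$ and an everywhere finite moment generating function. A procedure is **universally admissible** if, for every $t>0$, the test with acceptance region $A_t$ is admissible for $\theta=0$ against $\theta\neq0$ in every regular model.

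The next lemma follows the approach of Birnbaum (1954). It uses two facts about testing $\theta=0$ in an exponential family with Lebesgue densities and natural statistic $y$.

- (F1) For every test there is a test with a convex acceptance region, the same size, and at least the same power at every $\theta$ (Birnbaum, 1955; Matthes and Truax, 1967).
- (F2) A test with a closed convex acceptance region is admissible if, whenever a half-space $\{w\cdot y>c\}$ misses that region, the alternative contains $\lambda w$ for all large $\lambda$ (Stein, 1956).

**Lemma 1.** *A procedure is universally admissible if and only if every $A_t$ is convex.*

*Proof.* Suppose that $A_t$ is convex. Since $-\log\bar F$ is convex and nondecreasing, the acceptance region in the $y$ scale is convex and closed under decreasing coordinates. A half-space that misses it has $w\ge0$, so (F2) applies to its closure.

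Conversely, take $\bar F(y)=\exp\{-y-(y-M)_+^2\}$ for $y\geq0$, so that $x=y$ on $[0,M]^K$. An admissible test has the same power on the alternative as the test supplied by (F1). By completeness the two tests agree almost everywhere. Thus $A_t$ agrees almost everywhere on $[0,M]^K$ with a convex set.

Let $\Lambda(x),\Lambda(x')<t$, and let $z$ lie on the segment from $x$ to $x'$. By continuity, $A_t$ contains $x+(0,\delta)^K$ and $x'+(0,\delta)^K$ for some $\delta>0$. Taking $M$ large shows that it contains almost all of $z+(0,\delta)^K$, and monotonicity gives $z\in A_t$. Hence $\Lambda(z)\le\max\{\Lambda(x),\Lambda(x')\}$. ∎

The acceptance regions of AW-Fisher are convex polytopes, so it is universally admissible.

## 3. Error rates of the weight estimates

In Sections 3 and 4, $K$ is fixed and
$$
p_k=2\{1-\Phi(|Z_k|)\},\qquad Z_k\sim N(\sqrt n\,\mu_k,1)\ \text{independently}. \tag{2}
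$$
Signs are irrelevant, so we take $\mu_k\ge0$. In the notation of Fang et al. (2019), $\lambda_kc_k=\mu_k^2$. For an alternative $\mu\ne0$, put
$$
W=\{k:\mu_k>0\},\quad s=|W|,\quad C=\sum_k\mu_k^2,\quad m_n=nC/2,\quad T=\|X^W\|.
$$
We have $X_k=\phi(|Z_k|)$, where $\phi(z)=-\log[2\{1-\Phi(z)\}]$. This function is convex and at least $z^2/2$. As $z\to\infty$, $\phi(z)=z^2/2+O(\log z)$ and $\phi'(z)=z+O(1/z)$.

**Theorem 1.** *In model (2), fix $\mu\ne0$.*

*(a) $nP_\mu(\hat W_{AW}\ne W)\to 2s(K-s)/C$.*

*(b) If $s\ge2$ and $k\in W$, then*
$$
\log P_\mu(k\notin\hat W_{AW})=-n\mu_k^2/2+\{1+o(1)\}\mu_k\sqrt{2n\log n}. \tag{3}
$$
*The right side of (3) is a lower bound for every selection rule based on the p-values that includes $k$ with probability $O(1/n)$ when $\mu_k$ is replaced by 0.*

*Proof.* (a) Outside an event of probability $O(n^{-2})$, we have $|X_k-n\mu_k^2/2|\le n^{3/4}$ for $k\in W$ and $X_k\le2\log n$ for $k\notin W$. Assume these bounds. Since $Q_j(t)\ge e^{-t}$, a set that omits a member of $W$ is less significant than $W$ for large $n$. For a set $B$ of $b\ge1$ null studies, uniformly,
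$$
\frac{Q_{s+b}(T+\|X^B\|)}{Q_s(T)}=\{1+o(1)\}\frac{(s-1)!}{(s+b-1)!}\,m_n^b\,e^{-\|X^B\|}.
$$
For $b\ge2$, this ratio is at most 1 with probability $O\{n^{-b}(\log n)^{b-1}\}=o(1/n)$. For $B=\{k\}$, it crosses 1 at $X_k=\log(m_n/s)+o(1)$. Each of the $K-s$ independent null studies exceeds this threshold with probability $\{1+o(1)\}s/m_n$, which gives (a).

(b) If $z_n\sim\sqrt{2\log n}$, then
$$
\log P_\mu(|Z_k|\le z_n)=-(\sqrt n\mu_k-z_n)^2/2+O(\log n),
$$
which has the form (3). A rule that includes the null study $k$ with probability at most $A/n$ is a level $A/n$ test of $\mu_k=0$, with the other means held fixed. The likelihood ratio of the p-values is increasing in $|Z_k|$. By the Neyman–Pearson lemma, the rule omits $k$ with probability at least $P_\mu(p_k\ge A/n)$. This proves the lower bound, and by (a) it applies to AW-Fisher.

For the upper bound, suppose that $\hat W_{AW}$ omits $k$ and has size $j$ and coordinate sum $y$. Then $Q_{j+1}(y+X_k)\ge Q_j(y)$. The polynomials $E_j(y)=\sum_{i\le j}y^i/i!$ satisfy $E_j(y+x)\le E_j(y)E_j(x)$ and $E_j(y)\le(1+y)E_{j-1}(y)$. Therefore
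$$
e^{X_k}\le E_j(y+X_k)/E_{j-1}(y)\le(1+X_k)^K(1+y).
$$
For some $c>0$, we have $y\le n\log n$ outside an event of probability $e^{-cn\log n}$. In that case $X_k\le\{1+o(1)\}\log n$, so $|Z_k|\le\{1+o(1)\}\sqrt{2\log n}$. ∎

The factor $\exp(\mu_k\sqrt{2n\log n})$ exceeds every power of $n$. The omission rate $O(ne^{-n\mu_k^2/2})$ stated by Fang et al. (2019) therefore fails in model (2), although their consistency theorem is unaffected.

## 4. Lower bounds for universally admissible procedures

Competitors $(H_n,\hat W_n)$ may depend on $n$ and need not treat the studies symmetrically. Faithfulness and monotonicity give
$$
\hat W_n=W\quad\Longrightarrow\quad \Lambda_n(X)=\Lambda_n(X^W+X_ke_k)=\Lambda_n(X^W)\quad\text{for all }k\notin W. \tag{4}
$$
Accurate weights thus force the acceptance regions to contain long segments in the null directions. Convexity then enlarges the regions in the directions where more studies carry a signal.

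For a nonempty set $V$, let $\Delta_V$ be the simplex of probability vectors supported in $V$, and let $\sigma_V$ be the uniform distribution on it. Put $\Delta_V^\eta=\{u\in\Delta_V:u_k\ge\eta\text{ for all }k\in V\}$.

Fix $C>0$ and let $\nu_n=N(m_n,nC)$. A statement holds *for most $\tau$* if it holds on a set whose $\nu_n$-probability tends to 1. Shifting $\tau$ by $o(\sqrt n)$ preserves this property, because it changes $\nu_n$ by $o(1)$ in total variation.

**Lemma 2.** *(a) If $\sum_k\mu_k^2=C$, the law of $T$ is within $o(1)$ of $\nu_n$ in total variation, and $X^W/T\to(\mu_k^2/C)_k$ in probability.*

*(b) Suppose that Borel sets $B_n$ satisfy $P_\mu(X^V\in B_n)\to1$ for every $\mu$ with support $V$ and $\sum_k\mu_k^2=C$. Then $(\nu_n\times\sigma_V)\{(\tau,u):\tau u\in B_n\}\to1$.*

*Proof.* Put $u_k=\mu_k^2/C$. For $k\in W$, the expansions of $\phi$ and $\phi'$ show that the density of $(X_k-m_nu_k)/\sqrt n$ converges pointwise to that of $N(0,Cu_k)$. By Scheffé's lemma, $X^W$ is within $o(1)$ in total variation of
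$$
\tau(u+h\xi),\qquad h=\sqrt{nC}/\tau,
$$
where $\tau\sim\nu_n$ and $\xi\sim N\{0,\operatorname{diag}(u)-uu^\top\}$ are independent. The coordinates of $\xi$ sum to zero. This proves (a), and also (b) when $|V|=1$.

For $|V|\ge2$, draw $u$ from $\sigma_V$. By dominated convergence, $\tau(u+h\xi)\in B_n$ with probability tending to 1. Let $\psi_u$ be the density of $\xi$ on its hyperplane. Given $\tau$, the density of $u+h\xi$ relative to $\sigma_V$ at an interior point $v$ is
$$
\int\psi_{v-hw}(w)\,1\{v-hw\in\operatorname{int}\Delta_V\}\,dw.
$$
By Fatou's lemma, its lower limit as $h\to0$ is at least 1. The law of $u+h\xi$ therefore tends to $\sigma_V$ in total variation as $h\to0$. Since $h\to0$ in $\nu_n$-probability, (b) follows. ∎

**Lemma 3.** *Let $0<\eta<1$ and let $D\subset\Delta_V$ be convex. Suppose that for each $j\in V$ there is $y^j\in D$ with $y^j_j\ge1-\eta$. Then $D\supset\Delta_V^\eta$. The supposition holds whenever $\sigma_V(D)>1-\eta^{|V|-1}$.*

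*Proof.* Suppose that $u\in\Delta_V^\eta$ lies outside the convex hull of the $y^j$. Then some $a\in\mathbb R^V$ satisfies $a\cdot u<a\cdot y^j$ for all $j$. We may normalize $a$ so that $\min_ka_k=0$ and $\max_ka_k=1$. For $j$ with $a_j=0$ we get $a\cdot y^j\le\eta\le a\cdot u$, a contradiction. The last claim holds because $\sigma_V\{u_j\ge1-\eta\}=\eta^{|V|-1}$. ∎

The first lower bound gives the price of a rate faster than $1/n$.

**Theorem 2.** *In model (2), let $0<\varepsilon_n\le1/n$ with $\log(1/\varepsilon_n)=o(\sqrt n)$.*

*(a) Suppose that universally admissible procedures satisfy $P_\mu(\hat W_n\ne W)=O(\varepsilon_n)$ at every $\mu\ne0$, where the constant may depend on $\mu$. Then at every $\mu\ne0$,*
$$
H_{AW}/H_n=O_p\{(n\varepsilon_n)^{s-1}\}.
$$

*(b) There are such procedures for which also $H_n/H_{AW}=O_p\{(n\varepsilon_n)^{-(s-1)}\}$ at every $\mu\neq0$.*

*Proof.* (a) Fix $C$. Take any $M_n\to\infty$ with $M_n\le\log(1/\varepsilon_n)$, and put $\gamma_n=\log(1/\varepsilon_n)-M_n$. We claim that for every nonempty $V$ and every $\eta\in(0,1)$, for most $\tau$,
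$$
\Lambda_n(\tau u)\le\tau-(|V|-1)\gamma_n\quad\text{for all }u\in\Delta_V^\eta. \tag{5}
$$

We use induction on $|V|$. The event $X_k\ge\tau$ has null probability $e^{-\tau}$ and implies $H_n(X)\le H_n(\tau e_k)$. Hence $H_n(\tau e_k)\ge e^{-\tau}$, which is (5) for $V=\{k\}$.

Now let $|V|\ge2$ and $j\in V$. Choose $k\in V\setminus\{j\}$, and put
$$
V'=V\setminus\{k\},\qquad B_n=\{x:\Lambda_n(x+\gamma_ne_k)=\Lambda_n(x)\}.
$$
Under any $\mu$ with support $V'$, the events $X^{V'}\notin B_n$ and $X_k\ge\gamma_n$ are independent. By (4), together they force $\hat W_n\ne V'$. Hence
$$
P_\mu(X^{V'}\notin B_n)=O(\varepsilon_ne^{\gamma_n})\to0.
$$

The set $U=\{u\in\Delta_{V'}^{\eta/(4K)}:u_j\ge1-\eta/2\}$ has positive $\sigma_{V'}$-measure. Apply Lemma 2(b) and the induction hypothesis at $\tau-\gamma_n$. For most $\tau$, they give $u\in U$ such that $y=(\tau-\gamma_n)u+\gamma_ne_k$ satisfies
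$$
\Lambda_n(y)=\Lambda_n\{(\tau-\gamma_n)u\}\le\tau-(|V|-1)\gamma_n.
$$
Moreover, $y/\tau\in\Delta_V$ and $y_j/\tau\ge1-\eta$. There is such a point for every $j\in V$, so Lemmas 1 and 3 give (5).

Apply (5) with $V=W$ and $\eta<\min_{k\in W}\mu_k^2/C$. By Lemma 2(a) and (4), with probability tending to 1,
$$
H_n(X)\ge e^{-T}\varepsilon_n^{-(s-1)}e^{-(s-1)M_n}.
$$
By (1), $H_{AW}\le2^KQ_s(T)=O_p(n^{s-1}e^{-T})$. Since $M_n$ may grow arbitrarily slowly, (a) follows.

(b) We use a version of the soft-thresholding statistic of Zhang et al. (2020). With $g=\log(1/\varepsilon_n)$, let
$$
Y(x)=\max_{V\ne\emptyset}\sum_{k\in V}(x_k-g),\qquad H_n(x)=P_0\{Y(X)\ge Y(x)\},
$$
and let $\hat W_n$ be a maximizing set. This is a procedure, and it is universally admissible because $Y$ is convex.

With probability $1-O(\varepsilon_n)$, the studies with $X_k>g$ are exactly those in $W$. Then $\hat W_n=W$ and $Y=T-sg>0$. By the memoryless property and $n\varepsilon_n\le1$,
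$$
H_n\le\sum_{j=1}^K\binom Kj\varepsilon_n^j\,Q_j(T-sg)=O_p(\varepsilon_n^{1-s}e^{-T}).
$$
By (1) and Theorem 1(a), $H_{AW}\ge Q_s(T)\ge T^{s-1}e^{-T}/(s-1)!$ with probability tending to 1. ∎

The second lower bound shows that a competitor which gives up no significance cannot improve the constant in Theorem 1(a).

**Theorem 3.** *In model (2), suppose that universally admissible procedures satisfy*
$$
P_\mu(\hat W_n=W)\to1\qquad\text{and}\qquad H_n\le\{1+o_p(1)\}H_{AW}
$$
*at every $\mu\ne0$. Then at every $\mu\ne0$,*
$$
\liminf_{n\to\infty}\,nP_\mu(\hat W_n\ne W)\ \ge\ \frac{2s(K-s)}{C}.
$$
*AW-Fisher attains equality.*

*Proof.* Fix $C$ and put
$$
b_j=(j-1)\log m_n-\log\{(j-1)!\}+\log(2^K-1).
$$
For fixed $y$, uniformly over $|t-m_n|\le n^{3/4}$,
$$
Q_j(t+b_j+y)=\{1+o(1)\}\,\frac{e^{-t-y}}{2^K-1}. \tag{6}
$$
Fix $\eta\in(0,1/2)$. We will choose a small $\delta<\min(\eta,3^{-K}/2)$ that depends only on $\eta$ and $K$. For each nonempty $V$, define the sets of rejected directions
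$$
G_V=\{u\in\Delta_V:(t+b_{|V|}+\delta)u\notin A_t\},\qquad
F_V=\{u\in\Delta_V:(t+b_{|V|}-\eta)u\notin A_t\}.
$$

First, we show that $G_V$ is almost the whole simplex. By the hypotheses, (1), (4) and (6), every $\mu$ with total slope $C$ satisfies
$$
P_\mu\{\Lambda_n(X^W)>T-b_s-\delta\}\to1.
$$
Apply Lemma 2(b), the shift $\tau=t+b_{|V|}+\delta$, and Markov's inequality. For most $t$, we obtain $|t-m_n|\le n^{3/4}$ and
$$
\sigma_V(G_V)\ge1-\delta\quad\text{for all }V. \tag{7}
$$
Call such $t$ good. In the next two steps, $t$ is good and $n$ is large.

Second, we show that (7) uses up almost all of the type I error. This is a counting argument of the kind used for redundancy bounds in coding (Rissanen, 1984). Let $D_V$ be the set of $x$ with
$$
\|x^V\|\ge m_n/2,\qquad x^V/\|x^V\|\in\Delta_V^\delta,\qquad x_k\le\sqrt n\ \text{ for }k\notin V.
$$
These sets are disjoint, because on $D_V$ the coordinates exceeding $\sqrt n$ are exactly those in $V$. By monotonicity, a point of $D_V$ lies outside $A_t$ in each of two disjoint cases:

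- the direction of $x^V$ is in $G_V$, and $\|x^V\|\ge t+b_{|V|}+\delta$;
- the direction of $x^V$ is in $F_V$, and $t+b_{|V|}-\eta\le\|x^V\|<t+b_{|V|}$.

Under $P_0$, the norm $\|X^V\|$ has survival function $Q_{|V|}$, and the direction of $X^V$ is independent of it with law $\sigma_V$. Also $\sigma_V(\Delta_V^\delta)\ge1-K^2\delta$. Summing over $V$ and using (6) and $P_0(X\notin A_t)\le e^{-t}$, we obtain
$$
(1-\delta-K^2\delta)e^{-\delta}+\frac{e^\eta-1}{2^K-1}\sum_V\{\sigma_V(F_V)-K^2\delta\}_+\le1+o(1).
$$
If $\delta$ is small enough, this forces $\sigma_V(F_V)<\eta^K$ for every $V$. The set $\Delta_V\setminus F_V$ is convex, so Lemma 3 gives
$$
(t+b_{|V|}-\eta)\,\Delta_V^\eta\subset A_t. \tag{8}
$$

Third, we bound $A_t$ from outside, including near the boundary of each simplex. We claim that
$$
\|y\|<t+b_{|V|}+3\eta\quad\text{for every }y\in A_t\text{ supported in }V. \tag{9}
$$
Otherwise, after scaling down, some such $y$ has norm exactly $t+b_{|V|}+3\eta$. For $u\in\Delta_V\setminus F_V$, the midpoint of $y$ and $(t+b_{|V|}-\eta)u$ lies in $A_t$ and has norm $t+b_{|V|}+\eta$. Since $\eta>\delta$, its direction is not in $G_V$. These directions form a homothetic copy of $\Delta_V\setminus F_V$ with ratio at least $1/3$. They have measure at least $3^{-K}/2>\delta$, which contradicts (7).

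Finally, take $\mu$ with total slope $C$ and $s<K$; the case $s=K$ is trivial. Let $\eta<\min_{k\in W}\mu_k^2/C$ and put $t=T-b_s+\eta$. By Lemma 2(a), with probability tending to 1, this $t$ is good and $X^W/T\in\Delta_W^\eta$. That event depends only on $X^W$, and on it (8) gives $X^W\in A_t$.

If also $\hat W_n=W$, then (4) gives $X^W+X_ke_k\in A_t$ for every $k\notin W$. By (9) with $V=W\cup\{k\}$,
$$
X_k<b_{s+1}-b_s+4\eta=\log(m_n/s)+4\eta\quad\text{for every }k\notin W.
$$
The null studies are independent of $X^W$, so
$$
P_\mu(\hat W_n\ne W)\ge\{1-o(1)\}\left[1-\left(1-\frac{se^{-4\eta}}{m_n}\right)^{K-s}\right].
$$
Multiply by $n$, let $n\to\infty$, and then let $\eta\to0$. Equality for AW-Fisher is Theorem 1(a). ∎

**Remark.** Both restrictions on competitors are needed. Without faithfulness, one may report $H_{AW}$ together with the unrelated set $\{k:p_k\le n^{-2}\}$, whose error probability is $O(n^{-2})$.

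Admissibility in the normal model alone is also not enough. On $[0,n^{1/4}]$, replace $\phi$ by the positive part of its tangent at $n^{1/4}$, and apply AW-Fisher to the resulting scores. The new score function is convex and at most $\phi$, so this is a procedure, and by (F2) it is admissible in model (2). For large $n$ the score vanishes on $[0,n^{1/4}/3]$, so the score vector equals $X^W$ with probability $1-O(e^{-c\sqrt n})$. The weight error is then $O(e^{-c\sqrt n})$ for some $c>0$, while $H_n=H_{AW}$ with probability tending to 1. By Theorem 3, any such improvement must give up admissibility in some regular model.

## 5. The exact null distribution of AW-Fisher's method

This section assumes only that the p-values are independent and uniform under the null. Fix $a\in(0,1)$ and define $t_j$ by $Q_j(t_j)=a$. Put
$$
f_0=0,\qquad f_j=\min(t_j,\,jt_1),\qquad g_j=f_j-f_{j-1}.
$$
The constraints $x_k\le t_1$ imply $\|x^V\|\le|V|t_1$. Therefore
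$$
\{x:L(x)\ge a\}=\{x\ge0:\|x^V\|\le f_{|V|}\text{ for all }V\}. \tag{10}
$$

**Lemma 4.** *For every $a\in(0,1)$, we have $g_1\ge g_2\ge\cdots>0$.*

*Proof.* The increments are positive because $t_j$ and $jt_1$ are strictly increasing. Let $d_{j+1}=t_{j+1}-t_j$ for $j\geq1$. We have
$$
Q_{j+1}(t_j)-Q_{j+1}(t_{j+1})=Q_{j+1}(t_j)-Q_j(t_j)=e^{-t_j}t_j^j/j!.
$$
Writing the left side as an integral of the gamma density gives
$$
\int_0^{d_{j+1}}e^{-y}(1+y/t_j)^j\,dy=1. \tag{11}
$$
Suppose that $t_{j+1}/(j+1)\le t_j/j$, or equivalently that $d_{j+1}\le t_{j+1}/(j+1)$. Since $(1+z/j)^j$ is nondecreasing in $j$ for $z\ge0$,
$$
\Big(1+\frac y{t_{j+1}}\Big)^{j+1}\ge\Big(1+\frac{jy/t_j}{j+1}\Big)^{j+1}\ge\Big(1+\frac y{t_j}\Big)^j.
$$
Comparing (11) at $j$ and $j+1$ gives $d_{j+2}\le d_{j+1}\le t_{j+1}/(j+1)$. Hence the supposition also holds at $j+1$.

Let $J$ be the first index at which the supposition holds, with $J=\infty$ if there is none. For $j\le J$, we have $f_j=jt_1$. For $j\ge J$, the sequence $t_j$ is concave, and therefore so is $f_j$. Finally, $f_{J+1}-f_J\le t_1$ when $J$ is finite. ∎

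By Lemma 4, the region (10) consists of the nonnegative vectors lying below the convex hull of the permutations of $(g_1,\dots,g_K)$ (Edmonds, 1970). This gives a finite-sample view of the equality in Theorem 3. At the point $(g_1,\dots,g_s,0,\dots,0)$, study $s+1$ has no effect on $L$ until $x_{s+1}$ exceeds $g_{s+1}$. The AW-Fisher region is the smallest symmetric, monotone, convex region with these thresholds.

The convex hull above is a permutohedron. The product structure of its faces, used in the next proof, is classical (Edmonds, 1970; Postnikov, 2009). Lemma 4 is what makes it available for AW-Fisher.

**Theorem 4.** *For indices in $\{0,\dots,K\}$, put $v_{i,i+1}=1$ and $r_{ii}=0$, and define*
$$
v_{ij}=\frac1{j-i-1}\sum_{l=i+1}^{j-1}\binom{j-i}{l-i}\Big\{f_l-f_i-\frac{l-i}{j-i}(f_j-f_i)\Big\}v_{il}\,v_{lj}\qquad(j\ge i+2), \tag{12}
$$
$$
r_{ij}=r_{i,j-1}+\sum_{l=i+1}^{j}\binom{j-i-1}{l-i-1}\,v_{il}\,e^{f_i-f_l}\,(1-r_{lj})\qquad(j\ge i+1). \tag{13}
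$$
*Then $P_0(L\le a)=r_{0K}$ for every $K$ and every $a\in(0,1)$. The exact AW-Fisher p-value thus requires $K$ gamma quantiles, $K$ exponentials and $O(K^3)$ arithmetic operations.*

*Proof.* Put $m=j-i$. Let $R_{ij}\subset[0,\infty)^m$ be the set on which any $b$ coordinates sum to at most $f_{i+b}-f_i$, for every $b$. Let $\Pi_{ij}$ be its face on which all coordinates sum to $f_j-f_i$. We show that $r_{ij}$ is the null probability of the complement of $R_{ij}$, and that $v_{ij}$ is the $(m-1)$-dimensional volume of $\Pi_{ij}$ after one coordinate is dropped. The theorem then follows from (10).

Fix a set $B$ of $b=l-i$ coordinates. We claim that
$$
\{x\in R_{ij}:\|x^B\|=f_l-f_i\}=\Pi_{il}\times R_{lj}. \tag{14}
$$
The constraints for subsets and supersets of $B$ show that the left side is contained in the right. Conversely, take a point on the right. Any $c$ coordinates in $B$ and $d$ coordinates outside $B$ sum to at most
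$$
(f_{i+c}-f_i)+(f_{l+d}-f_l)\le f_{i+c+d}-f_i,
$$
by Lemma 4. This proves (14).

For $m\ge2$, decompose $\Pi_{ij}$ into pyramids whose apex is the point with all coordinates equal. The nonnegativity constraints are inactive on $\Pi_{ij}$, so by (14) the bases are the faces $\Pi_{il}\times\Pi_{lj}$, one for each nonempty proper $B$. Use as coordinates $\|x^B\|$, any $b-1$ coordinates in $B$, and any $m-b-1$ coordinates outside $B$. This change of variables has determinant $\pm1$. The base has volume $v_{il}v_{lj}$, and the height is the quantity in braces in (12). This proves (12). If $\Pi_{ij}$ is a single point, both sides are zero.

Next, apply the divergence theorem on $R_{ij}$ to the vector field $e^{-\|x\|}(1,\dots,1)$. Its divergence integrates to $-m(1-r_{ij})$. Each of the $m$ faces $x_k=0$ is a copy of $R_{i,j-1}$ and has outward flux $-(1-r_{i,j-1})$. By (14), the face belonging to $B$ has outward flux
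$$
b\,v_{il}\,e^{f_i-f_l}(1-r_{lj}),
$$
because the normal component and the surface measure each contribute a factor $\sqrt b$. Sum over $B$ and use $\frac bm\binom mb=\binom{m-1}{b-1}$ to obtain (13). ∎

As a numerical check, we evaluate (12) and (13) at $a=L$ for two probes discussed by Huo et al. (2020, arXiv version, Section 2). The results agree with the values reported there.

| p-values | $L$ | $(t_1,t_2,t_3)$ | Theorem 4 | Reported |
|---|---|---|---|---|
| 0.000391, 0.0962, 0.00211 | $1.1984\times10^{-5}$ | 11.332, 14.043, 16.349 | $5.635\times10^{-5}$ | $5.64\times10^{-5}$ |
| 0.000356, 0.1026, 0.00206 | $1.1093\times10^{-5}$ | 11.409, 14.126, 16.437 | $5.225\times10^{-5}$ | $5.22\times10^{-5}$ |

## 6. Conclusion

For a fixed number of two-sided $z$-tests, the slow convergence of the AW-Fisher weights is forced by the other properties of the method. Among universally admissible procedures with faithful and consistent weights, a smaller leading constant at any alternative requires a larger p-value at some alternative. An error rate $n^{-a}$ costs a factor of order $n^{(a-1)(s-1)}$ in the p-value, a loss too small for exact slopes to detect. The exact null distribution also removes the need for Monte Carlo calibration when the p-values are independent and uniform.

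The lower bounds use the normal model through Lemma 2, where the fluctuations of $T$ depend only on the total slope. We have not extended them to models without this property, or to a growing number of studies.
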